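# SECOND ORDER ANALYSIS FOR THE OPTIMAL CONTROL OF CONVEX SCALAR CONSERVATION LAWS: THE COST OF CREATING A SHOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal control of a periodic scalar conservation law with strictly convex flux in one space dimension is considered. The control is the initial datum, the cost is smooth and distributed in space and time, and the state is the entropy solution, which may contain shocks. We characterize quadratic growth in $L^2$ at stationary Lipschitz controls for which the bounds are inactive and the shocks satisfy nondegeneracy assumptions. In contrast to semilinear problems, a coercive second derivative is not sufficient for local optimality, even in the sense of $L^\infty$. We prove that exactly one condition is missing: an explicit inequality along each characteristic, which measures the cost of creating a small shock at a prescribed time. Together with the positivity of the second derivative, it is equivalent to quadratic growth in an $L^\infty$-neighborhood, and also in an $L^2$-neighborhood.

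**AMS subject classifications.** 49K20, 35L65, 35L67, 90C48

**Key words.** Optimal control, conservation law, entropy solution, second order optimality conditions, quadratic growth condition, two-norm discrepancy

## 1. Introduction

Stability results and error estimates for nonconvex control problems usually start from a quadratic growth condition. For semilinear elliptic and parabolic equations, Casas and Tröltzsch [8] proved that positivity of the second derivative on the critical cone yields such growth in an $L^2$-neighborhood, although the functional is twice differentiable only in $L^\infty$. They also showed that some $L^2$-neighborhood contains no other stationary point. In their applications, the linearized state depends compactly on the control.

In this paper, we ask what replaces these results for a nonlinear hyperbolic equation. Such an equation transports oscillations of the control until they turn into shocks. With $\mathbb T=\mathbb R/2\pi\mathbb Z$, we consider

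$$
\text{(P)}\qquad \min_{u\in\mathcal K}J(u)=\int_0^T\!\!\int_{\mathbb T}L(t,x,y_u(t,x))\,dx\,dt+\int_{\mathbb T}l(x,u(x))\,dx,
$$

where $\mathcal K=\{u\in L^\infty(\mathbb T):\alpha\le u\le\beta\}$, $-\infty<\alpha<\beta<+\infty$, and $y_u$ is the entropy solution of

$$
\partial_ty+\partial_xf(y)=0\ \text{ in }(0,T)\times\mathbb T,\qquad y(0)=u. \tag{1.1}
$$

Both conclusions of [8] can fail here, even at a constant state.

**Example 1.1.** *Let $f(y)=y^2/2$, $T=1$ and $\alpha<0<\beta$. Take $\varphi\in C^\infty(\mathbb T)$ with $\varphi'\le1$ and $\varphi(x)=x$ near $0$, and set*

$$
J(u)=\frac12\int_0^1\!\!\int_{\mathbb T}\big(y_u-\lambda(4-6t)\varphi\big)^2dx\,dt+\frac14\int_{\mathbb T}(u+2\lambda\varphi)^2dx .
$$

*For every $\lambda$, the control $\bar u=0$ is stationary and $J''(\bar u)v^2=\frac32\|v\|_{L^2}^2$. Let $u_r(x)=-4x$ for $|x|<r$ and $u_r(x)=0$ elsewhere.*

*If $\lambda=8$, then $J(u_r)<J(\bar u)$ for small $r$. Hence $\bar u$ is not a local minimum in $L^\infty$.*

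*If $\lambda=16/3$, then quadratic growth holds in an $L^2$-neighborhood of $\bar u$. However, $u_r$ is stationary for all small $r$.*

These claims are proved in §5. The state of $u_r$ develops a shock at $t=1/4$, however small $r$ is, and the second derivative does not see its cost.

Our main result, Theorem 4.1, shows that this is the only phenomenon missed by the second derivative. We compute the cost of creating a small shock at time $\tau$ on the characteristic issuing from $\xi$. It is given by an explicit function $N(\xi,\tau)$. We then prove that quadratic growth in an $L^2$-neighborhood is equivalent to the positivity of $J''(\bar u)$ together with a lower bound for $N$. It is also equivalent to quadratic growth in an $L^\infty$-neighborhood, so this part of the picture in [8] remains true.

The theorem concerns Lipschitz controls with inactive bounds. When the bounds are inactive, Lipschitz continuity is itself a consequence of quadratic growth in $L^2$ (Proposition 4.8). The reference state may contain shocks of any strength that form and merge, subject to the nondegeneracy assumptions (A2) and (A3). Active bounds and terminal observations are not treated.

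Let us mention the closest earlier work. No-gap conditions beyond [8] were obtained for strong minima of elliptic problems in [3], for nonpolyhedric sets and bang-bang controls in [10], and for a semilinear wave equation in [15]. For solutions with shocks, a first order calculus was developed by Bressan and Marson [6], Bouchut and James [4] and Ulbrich [18]; see also [2, 9, 13]. Our gradient formula uses the reversible adjoint state of [4, 18]. Bressan and Nguyen [7] study the generic shock structure of controlled solutions. We are not aware of an earlier characterization of quadratic growth for entropy solutions, or of the condition on $N$.

Some of our tools have known origins. The variable $w_t$ and the identity (4.6) below are forms of the transport-collapse and kinetic descriptions of (1.1) [5, 16], and $w_t$ is familiar from inverse design [1, 11]. The final contradiction argument follows the scheme of [8]. Splitting a variation into two parts with additive costs is an idea used in [14] and [3].

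The paper is organized as follows. In §2 we estimate the gradient of $J$, and in §3 we compute its second derivative. The optimality conditions are proved in §4 and applied to the Burgers equation in §5.

## 2. The control problem and its first derivative

Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R$. The norm and the scalar product of $L^2(\mathbb T)$ are denoted by $\|\cdot\|_2$ and $(\cdot,\cdot)$. The following hypothesis holds throughout.

*Assumption (A1):* The functions $f$, $L$ and $l$ are of class $C^\infty$, with $f''>0$ and $l_{uu}>0$ everywhere.

The states take values in $[\alpha,\beta]$. After changing $f$ outside this interval, we may assume that $f''$ lies between two positive constants. Let $f^*$ be the convex conjugate of $f$ and $b=(f')^{-1}$. By $f[y_1,y_2]$ we denote the divided difference, which equals $f'(y_1)$ if $y_1=y_2$.

If $U$ is a primitive of $u\in\mathcal K$, the Lax–Oleinik formula states that $y_u=\partial_xY_u$, where

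$$
Y_u(t,x)=\min_{\eta\in\mathbb R}\Phi_u(\eta;t,x),\qquad \Phi_u(\eta;t,x)=U(\eta)+tf^*\Big(\frac{x-\eta}t\Big). \tag{2.1}
$$

Let $\Xi_u(t,x)$ be the set of minimizers and $I_u(t,x)=[\xi^-,\xi^+]$ its convex hull. The one-sided limits of the state are $y^\pm=b((x-\xi^\pm)/t)$. If $\xi^-<\xi^+$, we call $I_u(t,x)$ a *shock interval*. Besides the local maximum principle, we use the following classical facts; see [12, Chapter 11].

**(F1)** For each $t>0$, the intervals $I_u(t,x)$ cover $\mathbb R$, and $\xi^+(t,x)\le\xi^-(t,\tilde x)$ if $x<\tilde x$. Limits of minimizers are minimizers when $(t,x,u)$ converges in $(0,T]\times\mathbb R\times L^1(\mathbb T)$.

**(F2)** If $\eta\in\Xi_u(t,x)$, then $\eta$ is the only minimizer at each point of the open segment from $(0,\eta)$ to $(t,x)$. If $\eta$ is also a Lebesgue point of $u$, then $x=\eta+tf'(u(\eta))$.

**(F3)** From each point with positive time there issues a unique forward characteristic $x(\cdot)$. It is Lipschitz, and $I(t)=I_u(t,x(t))$ is nondecreasing. The curve $\gamma(t)=(x(t),Y_u(t,x(t)))$ satisfies

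$$
\dot\gamma=\pi:=\big(\sigma,\ \sigma y^\pm-f(y^\pm)\big)\ \text{ a.e.},\qquad \sigma=f[y^-,y^+]. \tag{2.2}
$$

Two characteristics of the same state satisfy $|x(t)-\tilde x(t)|\le(t/s)|x(s)-\tilde x(s)|$ for $0<s<t$.

If $\xi$ is a Lebesgue point of $u$, there is a unique $X_t(\xi)$ with $\xi\in I_u(t,X_t(\xi))$. We call $t\mapsto X_t(\xi)$ the characteristic issuing from $(0,\xi)$. The adjoint state is

$$
p_u(t,x)=\int_t^Tg(s)\,ds,\qquad g(s)=L(s,x(s),\cdot)[y^-(s),y^+(s)], \tag{2.3}
$$

where $x(\cdot)$ issues from $(t,x)$.

We also set $w_t(\xi)=b((X_t(\xi)-\xi)/t)\in[\alpha,\beta]$. Up to null sets, $s<y_u(t,x)$ holds if and only if $s<w_t(x-tf'(s))$. Thus the shear $(x,s)\mapsto(x-tf'(s),s)$ maps the subgraph of $y_u(t)$ onto that of $w_t$. It follows that $w_t\to u$ in $L^2(\mathbb T)$ as $t\to0$, and that

$$
\int_{\mathbb T}\int_0^{y_u(t,x)}F(x,s)\,ds\,dx=\int_{\mathbb T}\int_0^{w_t(\xi)}F(\xi+tf'(s),s)\,ds\,d\xi \tag{2.4}
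$$

for continuous $F$. In particular, up to a term independent of $u$,

$$
\int_{\mathbb T}L(t,x,y_u)\,dx=\int_{\mathbb T}\Psi(t,\xi,w_t)\,d\xi,\qquad \Psi(t,\xi,w)=\int_0^wL_y(t,\xi+tf'(s),s)\,ds.
$$

**Lemma 2.1.** *Let $u_n\to u$ in $L^2(\mathbb T)$ with $u_n\in\mathcal K$, and let $\xi$ be a Lebesgue point of all these functions. Consider the characteristics $x_n(\cdot)$ and $x(\cdot)$ issuing from $\xi$. If $t_n\to t>0$, then $x_n(t_n)\to x(t)$. Every accumulation point of the intervals $I_n(t_n)$ contains $I(t-)$ and has its endpoints in $\Xi_u(t,x(t))$. In particular, $I_n(t_n)\to I(t)$ if $I$ is continuous at $t$.*

*Proof.* Let $(x,[\eta_1,\eta_2])$ be an accumulation point of $(x_n(t_n),I_n(t_n))$. By (F1), $\eta_1,\eta_2\in\Xi_u(t,x)$. Since $\eta_1\le\xi\le\eta_2$, we get $x=x(t)$.

Let $s<t$. If $\xi\in\Xi_u(t,x)$, then $I(s)=\{\xi\}$ by (F2). Otherwise $\eta_1<\xi<\eta_2$, and by (F1) and (F2) neither $\eta_i$ is interior to $I(s)$. In both cases $I(s)\subset[\eta_1,\eta_2]$. $\square$

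We write $\operatorname{av}_I$ for the mean value over $I$, understood as the point value if $I$ is a point. We set

$$
Md(\xi)=\sup\{|\operatorname{av}_Id|:\ I\text{ is an interval containing }\xi\}.
$$

The Hardy–Littlewood theorem gives $\|Md\|_2\le C\|d\|_2$. It will be important that the absolute value stands outside the mean.

**Lemma 2.2.** *Let $u,\tilde u\in\mathcal K$ and $d=\tilde u-u$. Let $\xi$ be a Lebesgue point of both controls, and choose the primitives to vanish at $\xi$. Put $x=X_t(\xi)$, $\tilde x=\tilde X_t(\xi)$ and $D(\eta)=b(\frac{\tilde x-\eta}t)-b(\frac{x-\eta}t)$. Then*

$$
\operatorname{av}_{[\tilde\xi^-,\xi^+]}(D-d)\le0\le\operatorname{av}_{[\xi^-,\tilde\xi^+]}(D-d). \tag{2.5}
$$

*Moreover, $e=(e_1,e_2)=\tilde\gamma-\gamma$ satisfies*

$$
\Phi_{\tilde u}(\tilde\xi^-;t,\tilde x)-\Phi_u(\tilde\xi^-;t,x)\le e_2(t)\le\Phi_{\tilde u}(\xi^-;t,\tilde x)-\Phi_u(\xi^-;t,x), \tag{2.6}
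$$

$$
|e(t)|\le Ct\,Md(\xi). \tag{2.7}
$$

*Proof.* Add the inequalities $\Phi_u(\xi^+;t,x)\le\Phi_u(\tilde\xi^-;t,x)$ and $\Phi_{\tilde u}(\tilde\xi^-;t,\tilde x)\le\Phi_{\tilde u}(\xi^+;t,\tilde x)$. This gives the first part of (2.5); if $\tilde\xi^-=\xi^+=\xi$, use (F2) instead. The second part is symmetric, and (2.6) follows from minimality.

Both intervals in (2.5) contain $\xi$, and $b'$ is bounded below by a positive constant. Hence $|e_1|\le Ct\,Md(\xi)$. Since $\xi^-$ and $\tilde\xi^-$ lie within $Ct$ of $\xi$, (2.6) gives the same bound for $e_2$. $\square$

The traces $y^\pm$ do not depend continuously on the control. The next lemma expresses the change of their contribution to (2.3) through $e$, which does.

**Lemma 2.3.** *There is a smooth function $G$ such that $g(t)=G(t,x(t),\pi(t))$ along every characteristic. Consider two characteristics, of the same or of different states, on $[s_1,s_2]$ with $s_1>0$. For any choice of the primitives, $e=\tilde\gamma-\gamma$ satisfies*

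$$
\int_{s_1}^{s_2}(\tilde g-g)\,dt=\int_{s_1}^{s_2}A_0e_1\,dt+\big[A\cdot e\big]_{s_1}^{s_2}-\int_{s_1}^{s_2}e\cdot dA. \tag{2.8}
$$

*Here $(A_0,A)(t)$ is the mean of $(G_x,\nabla_\pi G)(t,\cdot)$ over the segment from $(x,\pi)(t)$ to $(\tilde x,\tilde\pi)(t)$. These coefficients are bounded, and*

$$
\operatorname{Var}_{[s_1,s_2]}A\le C(s_2-s_1)+C\,\frac{|I(s_2)|+|\tilde I(s_2)|}{s_1}. \tag{2.9}
$$

*Proof.* Let $r$ be the square root of $f(y)-\sigma y+f^*(\sigma)$ that has the sign of $y-b(\sigma)$. Since $f''>0$, it is smooth in $(\sigma,y)$, and $\partial_yr>0$. Hence $y=\upsilon(\sigma,r)$ with $\upsilon$ smooth. By (2.2), the two traces are $\upsilon(\sigma,r)$ and $\upsilon(\sigma,-r)$ with $r^2=f^*(\sigma)-\pi_2$.

The function $L(t,x,\cdot)[\upsilon(\sigma,r),\upsilon(\sigma,-r)]$ is smooth and even in $r$. By Whitney's theorem [19], such a function is a smooth function of $(t,x,\sigma,r^2)$. This defines $G$. Now $\tilde g-g=A_0e_1+A\cdot\dot e$, and an integration by parts gives (2.8).

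Finally, $f'(y^\pm)=(x(t)-\xi^\pm(t))/t$ implies

$$
t\,d\big(f'(y^\pm)\big)=(\sigma-f'(y^\pm))\,dt-d\xi^\pm .
$$

Here $|\sigma-f'(y^\pm)|\le|I(t)|/t$, and $\xi^\pm$ are monotone. So the variation of $f'(y^\pm)$ is at most $2|I(s_2)|/s_1$, which yields (2.9). $\square$

**Theorem 2.4.** *Let $u,\tilde u\in\mathcal K$ and $d=\tilde u-u$. For a.a. $\xi$,*

$$
|p_{\tilde u}(0,\xi)-p_u(0,\xi)|\le C|e(T)|+CT(T+\omega)Md(\xi)\le C'T\,Md(\xi), \tag{2.10}
$$

*where $e$ is as in Lemma 2.2 and $\omega$ is the supremum of $y^--y^+$ along the two characteristics. Consequently, $\nabla J(u):=l_u(\cdot,u)+p_u(0,\cdot)$ is Lipschitz on $\mathcal K$ with respect to $\|\cdot\|_2$. Moreover,*

$$
J(\tilde u)-J(u)=\int_0^1(\nabla J(u+sd),d)\,ds. \tag{2.11}
$$

*The same constants work if the problem is posed on a subinterval of $[0,T]$, with $T$ replaced by its length.*

*Proof.* Apply (2.8) on the intervals $[a,2a]$, $a=2^{-i}T$, $i\ge1$. There $|e|\le Ca\,Md(\xi)$ and $\operatorname{Var}A\le C(a+\omega)$. The boundary terms telescope, and summation gives (2.10).

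By (2.7), $s\mapsto J(u+sd)$ is Lipschitz. We compute its right derivative, without loss of generality at $s=0$. For a.a. $(t,\xi)$, the interval $I=I(t)$ of $\xi$ is continuous at $t$. Then Lemma 2.1 and (2.5) give

$$
\partial_sw_t(\xi)=b'\Big(\frac{x-\xi}t\Big)\frac{\operatorname{av}_Id}{\operatorname{av}_Ib'((x-\cdot)/t)},\qquad x=X_t(\xi),
$$

and the difference quotients are bounded. If $I=\{\xi\}$, the right hand side is $d(\xi)$. On a shock interval, the substitution $w=b((x-\xi)/t)$ yields

$$
\int_I\Psi_w\,\partial_sw_t\,d\xi=L(t,x,\cdot)[y^-,y^+]\int_Id\,d\xi .
$$

By dominated convergence, the derivative is $(\nabla J(u),d)$. $\square$

## 3. The second derivative

We fix a Lipschitz control $\bar u$ with $\alpha<\bar u<\beta$ and mark the associated objects by a bar. Put

$$
m=(f'(\bar u))',\qquad m_*(\xi)=\operatorname*{ess\,liminf}_{\eta\to\xi}m(\eta),\qquad j=1+tm,\qquad j_*=1+tm_* .
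$$

Let $\theta(\xi)$ be the largest $t\le T$ such that $\xi\in\bar\Xi(t,\xi+tf'(\bar u(\xi)))$. Up to this time, the characteristic from $\xi$ is a straight line. Since $\bar u$ is Lipschitz, $\theta$ is bounded below by a positive number.

*Assumption (A2):* For every $\xi$, we have $j_*(t,\xi)>0$ if $t<\theta(\xi)$. If $j_*(\theta(\xi),\xi)=0$, then $\theta(\xi)<T$ and $\bar\Xi(\theta(\xi),\bar X_{\theta(\xi)}(\xi))=\{\xi\}$.

*Assumption (A3):* The set $\bar\Xi(t,x)$ has at most three elements if $t<T$, and at most two if $t=T$.

If $\bar u$ is piecewise $C^1$, the first part of (A2) is automatic, because a minimizer in (2.1) satisfies $j\ge0$ on both sides. The second part says that characteristics focus only where a new shock starts with zero strength, and not at time $T$. Assumption (A3) says that shocks merge two at a time, and not at time $T$. Similar conditions appear in [7, 17, 18]. We do not assume that the number of shocks is finite.

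Under (A2), $\theta$ is continuous. It is upper semicontinuous by (F1). Conversely, let $t<\theta(\xi)$ and let $\eta$ be close to $\xi$. By (F1) and (F2), the minimizers at $(t,\eta+tf'(\bar u(\eta)))$ are close to $\xi$. The map $\operatorname{id}+tf'(\bar u)$ is injective there, so the only minimizer is $\eta$. Thus $\theta(\eta)\ge t$.

Given a Lipschitz function $v$, define along the characteristic $\bar X_t(\xi)$

$$
\zeta_1(t)=\frac{t\operatorname{av}_{I(t)}v}{\operatorname{av}_{I(t)}b'((\bar X_t(\xi)-\cdot)/t)},\qquad \zeta_2(t)=y^-(t)\zeta_1(t)+\int_\xi^{\xi^-(t)}v\,d\eta .
$$

Thus $\zeta(t)=Z(t,\bar X_t(\xi),\xi^-(t),\xi^+(t))$, where $Z$ is Lipschitz for $t$ bounded away from zero. For $t<\theta(\xi)$, $\zeta$ is linear in $t$. Hence $\zeta$ has bounded variation. Denoting its continuous part by $\zeta^c$ and jumps in time by brackets, we set

$$
(Hv)(\xi)=\int_0^TG_x\zeta_1\,dt+\int_0^T\nabla_\pi G\cdot d\zeta^c+\sum_{t:\ I(t-)\ne I(t)}\frac{[g]}{[\sigma]}\,[\zeta_1]. \tag{3.1}
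$$

**Theorem 3.1.** *Assume (A3), and let $v$ be Lipschitz. Let $u_n\to\bar u$ in $L^2(\mathbb T)$ and $\rho_n\downarrow0$, with $u_n$ and $u_n+\rho_nv$ in $\mathcal K$. Then*

$$
\frac{p_{u_n+\rho_nv}(0)-p_{u_n}(0)}{\rho_n}\longrightarrow Hv\quad\text{strongly in }L^2(\mathbb T). \tag{3.2}
$$

*The operator $H$ extends to a bounded linear operator on $L^2(\mathbb T)$. With $J''(\bar u)v^2:=(l_{uu}(\cdot,\bar u)v+Hv,v)$, we have, as $\rho\downarrow0$,*

$$
J(\bar u+\rho v)=J(\bar u)+\rho(\nabla J(\bar u),v)+\tfrac12\rho^2J''(\bar u)v^2+o(\rho^2). \tag{3.3}
$$

*Proof.* By (2.10), the quotients in (3.2) are bounded by $C\|v\|_\infty$, and their $L^2$-norms by $C\|v\|_2$. It is therefore enough to prove convergence for a.a. $\xi$. The remaining claims then follow, using (2.11).

*Step 1: The jumps of $I$.* A point with three minimizers is the first meeting point of two characteristics with rational initial points. Hence there are only countably many such points. We discard their minimizers, the endpoints of the shock intervals at time $T$, and the points that are not Lebesgue points of every $u_n$.

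For any remaining $\xi$, the interval $I(\cdot)$ is right continuous, and the endpoints of $I(t-)$ are minimizers at time $t$, by (F1). Assumption (A3) now has three consequences. There is no jump at $T$. At a jump, exactly one endpoint moves. Finally, $I(t-)$ and $I(t)$ are the only intervals that contain $I(t-)$ and have minimizers as endpoints. In particular $[\sigma]\ne0$, and $[g]/[\sigma]$ is bounded by Cauchy's mean value theorem.

*Step 2: Reduction.* Fix a small $a>0$. By (2.10), the time interval $[0,a]$ contributes $O(a)$ to both sides of (3.2). Constants below may depend on $a$.

Let $I_n,\tilde I_n$ be the intervals of $\xi$ for $u_n$ and $u_n+\rho_nv$, and put $\zeta_n=e/\rho_n$. From (2.5)–(2.7) we get, for $t\ge a$,

$$
|\zeta_n(t)-Z(t,x,\eta_1,\eta_2)|\le C(\rho_n+\varepsilon) \tag{3.4}
$$

whenever $x_n(t)$ is within $\varepsilon$ of $x$, and both $I_n(t)$ and $\tilde I_n(t)$ are within $\varepsilon$ of $[\eta_1,\eta_2]$. By (2.9), the coefficients $A_n$ have uniformly bounded variation on $[a,T]$. For $[s_1,s_2]\subset[a,T]$, formula (2.8) gives

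$$
\begin{aligned}
\frac1{\rho_n}\int_{s_1}^{s_2}(\tilde g_n-g_n)\,dt={}&\int_{s_1}^{s_2}A_{0,n}\zeta_{n,1}\,dt+A_n(s_1)\cdot(\zeta_n(s_2)-\zeta_n(s_1))\\
&+O\big(\operatorname{osc}_{[s_1,s_2]}\zeta_n\,\operatorname{Var}_{[s_1,s_2]}A_n\big).
\end{aligned}\tag{3.5}
$$

*Step 3: A jump time $t^*$.* Consider the window $[t^*-\delta,t^*+\delta]$, whose endpoints are chosen to be continuity times. Here $o(1)$ refers to $n\to\infty$ followed by $\delta\to0$.

By Lemma 2.1 and Step 1, $I_n(t)$ is within $o(1)$ of either $I(t^*-)$ or $I(t^*)$ throughout the window. Being monotone, it switches exactly once. The same holds for $\tilde I_n$. Let $\tau^-\le\tau^+$ be the two switching times.

By (3.4), $\zeta_n=\zeta(t^*-)+o(1)$ before $\tau^-$ and $\zeta_n=\zeta(t^*)+o(1)$ after $\tau^+$. By (3.5), these two parts contribute $o(1)$. Between $\tau^-$ and $\tau^+$, the difference $\tilde\sigma_n-\sigma_n=\rho_n\dot\zeta_{n,1}$ has a fixed sign, and

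$$
\tilde g_n-g_n=\big([g]/[\sigma]+o(1)\big)(\tilde\sigma_n-\sigma_n).
$$

Since $\zeta_n$ is continuous, the window contributes $[g][\zeta_1]/[\sigma]+o(1)$.

*Step 4: The remaining times.* Given $\varepsilon>0$, place windows around finitely many jumps, so that the other jumps of $\xi^\pm$ add up to less than $\varepsilon$. Divide the rest of $[a,T]$, at continuity times, into intervals on which $t$ and $\xi^\pm$ oscillate by at most $2\varepsilon$.

By Lemma 2.1, monotonicity and (3.4), $\operatorname{osc}\zeta_n\le C\varepsilon$ on each of these intervals for large $n$. Moreover, $(A_{0,n},A_n,\zeta_n)\to(G_x,\nabla_\pi G,\zeta)$ at every continuity time. Summing (3.5) and letting $n\to\infty$, we obtain the first integral in (3.1) and a Riemann–Stieltjes sum for the second one, both outside the windows, up to $O(\varepsilon)$. The omitted jump terms are also $O(\varepsilon)$. We conclude by letting $\delta$, $\varepsilon$ and $a$ tend to zero, in this order. $\square$

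## 4. Second order optimality conditions

Set $h(t,\xi,w)=l(\xi,w)+\int_0^t\Psi(s,\xi,w)\,ds$ and $k=h_{ww}/f''(w)-t\,h_{w\xi}$. In terms of the data,

$$
k(t,\xi,w)=\frac{l_{uu}(\xi,w)}{f''(w)}-t\,l_{xu}(\xi,w)+\int_0^t\Big(\frac{L_{yy}}{f''(w)}-(t-s)L_{xy}\Big)(s,\xi+sf'(w),w)\,ds. \tag{4.1}
$$

By (A1), $k$ is bounded below by a positive constant for small $t$, uniformly in $\xi$ and $w\in[\alpha,\beta]$. With $\bar k(t,\xi)=k(t,\xi,\bar u(\xi))$, we define

$$
N(\xi,\tau,t)=\frac{\bar k(t,\xi)\,j(t,\xi)}{t^2}+2\int_\tau^t\frac{\bar k(s,\xi)}{s^3}\,ds,\qquad N(\xi,\tau)=N(\xi,\tau,\theta(\xi)). \tag{4.2}
$$

**Theorem 4.1.** *Let $\bar u$ be Lipschitz, with $\alpha<\bar u<\beta$ and $\nabla J(\bar u)=0$. Assume (A1)–(A3).*

*If $\bar u$ is a local solution of* (P) *in the sense of $L^\infty(\mathbb T)$, then $J''(\bar u)v^2\ge0$ for all $v\in L^2(\mathbb T)$, and $N(\xi,\tau)\ge0$ for a.a. $\xi$ and all $\tau\in(0,\theta(\xi))$.*

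*Furthermore, the following statements are equivalent.*

(i) *There exists $\mu>0$ such that*

$$
J''(\bar u)v^2>0\qquad\forall v\in L^2(\mathbb T)\setminus\{0\}, \tag{4.3}
$$

$$
N(\xi,\tau)\ge\mu\,\frac{j(\tau,\xi)^2}{\tau^2}\qquad\text{for a.a. }\xi\text{ and all }\tau\in(0,\theta(\xi)). \tag{4.4}
$$

(ii) *There exist $c>0$ and $\varepsilon>0$ such that*

$$
J(\bar u)+c\|u-\bar u\|_2^2\le J(u) \tag{4.5}
$$

*for all $u\in\mathcal K$ with $\|u-\bar u\|_2<\varepsilon$.*

(iii) *There exist $c>0$ and $\varepsilon>0$ such that* (4.5) *holds for all $u\in\mathcal K$ with $\|u-\bar u\|_\infty<\varepsilon$.*

The proof requires several preparations. We begin with an exact formula for the contribution of the shocks to the cost. On a shock interval, put

$$
q_t(\xi)=\sigma w_t(\xi)-\pi_2-f(w_t(\xi))\ge0.
$$

This is the height of the chord above the graph of $f$. Elsewhere put $q_t=0$.

**Lemma 4.2.** *Let $u\in\mathcal K$. Let $\Omega$ be $\mathbb T$, or an interval whose endpoints are minimizers at time $t$. Then*

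$$
\int_\Omega l(\xi,u)\,d\xi+\int_0^t\!\!\int_\Omega\Psi(s,\xi,w_s)\,d\xi\,ds=\int_\Omega h(t,\xi,w_t)\,d\xi+\int_0^t\!\!\int_\Omega k(s,\xi,w_s)\frac{q_s}s\,d\xi\,ds. \tag{4.6}
$$

*Moreover, for Lipschitz $\bar u$,*

$$
\int_\Omega(u-\bar u)^2d\xi\le\int_\Omega(w_t-\bar u)^2d\xi+C\int_0^t\!\!\int_\Omega\frac{q_s}s\,d\xi\,ds. \tag{4.7}
$$

*Proof.* By (2.2), $\partial_sw_s=(\sigma-f'(w_s))/(sf''(w_s))$. This vanishes outside the shock intervals. On a shock interval we have $\partial_\xi w_s=-1/(sf''(w_s))$, so that $\partial_sw_s=-\partial_\xi q_s$. Since $q_s$ vanishes at the endpoints, integration by parts on each shock interval gives

$$
\frac d{ds}\int_\Omega h(s,\xi,w_s)\,d\xi=\int_\Omega\Psi(s,\xi,w_s)\,d\xi-\int_\Omega k\,\frac{q_s}s\,d\xi .
$$

We integrate over $(a,t)$ and let $a\to0$. This is allowed because $w_a\to u$ and $k>0$ for small times, and it proves (4.6).

The same computation applies to $L=0$ and $l=\frac12(w-\bar u(\xi))^2$. In this case $k=1/f''+s\bar u'$ is bounded, which gives (4.7). $\square$

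Until the end of the proof of Theorem 4.1, its hypotheses are in force. By (F3) and Lemma 2.3, $\bar p(t,\cdot)$ is Lipschitz for $t>0$. Hence $\nabla J(\bar u)=0$ implies

$$
h_w(t,\xi,\bar u(\xi))+\bar p(t,\bar X_t(\xi))=0\qquad\text{for all }\xi\text{ and }0<t\le\theta(\xi). \tag{4.8}
$$

We now study perturbations concentrated near a point $\xi_0$. Put $t_0=\theta(\xi_0)$ and $f_0=f''(\bar u(\xi_0))$. For small $\delta>0$, let $t_1=t_0-\delta$. Let $t_2=t_0+\delta<T$ if $t_0<T$, and $t_2=T$ otherwise. We abbreviate $j_1=j_*(t_1,\xi_0)>0$. For an open interval $B\ni\xi_0$, define

$$
\mathcal K_B=\Big\{u\in\mathcal K:\ u=\bar u\text{ in }\mathbb T\setminus B,\ \int_B(u-\bar u)\,d\xi=0\Big\}.
$$

No smallness in $L^\infty$ is required. In this local analysis, $o(1)$ denotes quantities that tend to zero, uniformly in $u\in\mathcal K_B$, when $B$ shrinks to $\xi_0$ with $t_1$ fixed.

Take an interval $B_1=[a_1,a_2]$ around $\xi_0$ on which $\theta>t_1$. Then $a_i$ is the only minimizer for $\bar u$ at $(t_1,\bar X_{t_1}(a_i))$. The difference $U-\bar U$ can be taken to vanish outside $B$, and it is bounded by $C|B|$. So the same statement holds for $u$ if $B$ is small. By (F1) and (F2), up to time $t_1$ the two controls have the same characteristics and shock intervals outside $B_1$. We let $B_1$ shrink together with $B$.

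Write $X=X_{t_1}$ and $\bar X=\bar X_{t_1}$. The map $\bar X$ is bi-Lipschitz on $B_1$; let $\bar\xi$ be its inverse. By Fubini's theorem,

$$
\begin{aligned}
R:=\frac{t_1^2}2\|f'(y_u(t_1))-f'(\bar y(t_1))\|_2^2&=\int_{B_1}\int_{\bar X(\xi)}^{X(\xi)}(\bar\xi(x)-\xi)\,dx\,d\xi\\
&=\int_{B_1}\int_\xi^{\bar\xi(X(\xi))}(\eta-\xi)\,j(t_1,\eta)\,d\eta\,d\xi .
\end{aligned}\tag{4.9}
$$

Let $S(t)=\sum|I|^3/12$, where the sum runs over the shock intervals of $u$ in $B_1$ at time $t\le t_1$. Shock intervals can only grow and merge, so **$S$ is nondecreasing**. Since $X$ is constant on each shock interval, (4.9) yields

$$
R\ge\tfrac12(j_1-o(1))S(t_1),\qquad \int_{B_1}(w_{t_1}-\bar u)^2d\xi\le CR. \tag{4.10}
$$

Fix $t_*\in(0,t_1)$. For $t\in[t_*,t_1]$, we have $w_t=\bar u(\xi_0)+o(1)$ on $B_1$. Up to factors $1+o(1)$, on a shock interval we then have $q_t=\frac12f_0(y^--w_t)(w_t-y^+)$, $|d\xi|=tf_0|dw_t|$ and $|I|=tf_0(y^--y^+)$. Therefore

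$$
f_0\int_{B_1}k\,\frac{q_t}t\,d\xi=(\bar k(t,\xi_0)+o(1))\frac{S(t)}{t^3}\qquad\text{uniformly for }t\in[t_*,t_1]. \tag{4.11}
$$

**Proposition 4.3.** *Let $\varepsilon>0$. For every sufficiently small $\delta$, and then for every sufficiently small $B$, all $u\in\mathcal K_B$ satisfy*

$$
\Big|J(u)-J(\bar u)-\int_0^{t_1}\!\!\int_{B_1}k\,\frac{q_t}t\,d\xi\,dt-\frac{\bar k(t_1,\xi_0)}{f_0t_1^2}R\Big|\le\frac{\varepsilon j_1}{f_0t_1^2}R. \tag{4.12}
$$

*Proof.* The function $z=y_u(t_1)-\bar y(t_1)$ is supported in $\bar X(B_1)$ and has mean zero. It satisfies $\|z\|_\infty=o(1)$ and $\|z\|_2^2\le CR$, with $C$ independent of $\delta$. By (4.6), $J(u)-J(\bar u)$ is the sum of the integral in (4.12) and the two terms

$$
E_1=\int_{B_1}\big(h(t_1,\xi,w_{t_1})-h(t_1,\xi,\bar u)\big)d\xi+(\bar p(t_1),z),
$$

$$
E_2=\int_{t_1}^T\!\!\int_{\mathbb T}\big(L(t,x,y_u)-L(t,x,\bar y)\big)dx\,dt-(\bar p(t_1),z).
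$$

Put $F(\xi,x)=h_w(t_1,\xi,b((x-\xi)/t_1))$. Then $F_\xi=-k/t_1$, and (4.8) gives $\bar p(t_1,x)=-F(\bar\xi(x),x)$. Using (2.4) and (4.9), we find

$$
E_1=\int_{B_1}\int_{\bar X(\xi)}^{X(\xi)}\big(F(\xi,x)-F(\bar\xi(x),x)\big)\,b'\Big(\frac{x-\xi}{t_1}\Big)\frac{dx\,d\xi}{t_1}=\frac{\bar k(t_1,\xi_0)+o(1)}{f_0t_1^2}R. \tag{4.13}
$$

To estimate $E_2$, we restart the equation at $t_1$. Let $y^s$ and $p^s$ be the state and the adjoint state for the datum $\bar y(t_1)+sz$, $0\le s\le1$. By (2.11),

$$
E_2=\int_0^1(p^s(t_1)-\bar p(t_1),z)\,ds.
$$

Suppose that $t_0<T$. Then $\bar X(\xi_0)$ is not a minimizer of the restarted reference problem at any point $(t_2,x)$, since otherwise $\theta(\xi_0)\ge t_2$. By compactness, for small $B$ no point of $\bar X(B_1)$ is a minimizer at time $t_2$ for any $y^s$. Hence $y^s=\bar y$ from time $t_2$ on, and all characteristics starting in $\bar X(B_1)$ coincide from then on.

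Whether or not $t_0<T$, only the time interval $[t_1,t_2]$ therefore contributes to $E_2$. From (2.10) we obtain $|E_2|\le C\delta R$. If $j_*(t_0,\xi_0)>0$, then $j_1$ stays away from zero as $\delta\to0$, and (4.12) follows.

It remains to treat the case $j_*(t_0,\xi_0)=0$, in which $j_1=\delta/t_0$. By (A2), $t_0<T$ and $\bar y$ is continuous at $(t_0,\bar X_{t_0}(\xi_0))$. We use the first inequality in (2.10) at $x\in\bar X(B_1)$. The first component of $e(t_2)$ vanishes, and the second comes only from normalizing the primitives at $x$. Thus

$$
|e(t_2)|\le\Big|\int_{\bar X(a_1)}^xz\,dx\Big|\le o(1)\,Mz(x).
$$

Hence $|E_2|\le(C\delta(\delta+\omega)+o(1))R$, where $\omega$ bounds the shock strengths along these characteristics in $[t_1,t_2]$. By the local maximum principle and the continuity of $\bar y$, the number $\omega$ is arbitrarily small when first $\delta$ and then $B$ are small. This proves (4.12). $\square$

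Next we show that $N$ is the cost of creating a shock. Let $\bar u$ be differentiable at $\xi_0$, let $0<\tau<t_0$, and put $I_r=[\xi_0-r,\xi_0+r]$. Define $x_r(t)$ and $u_r$ by

$$
\int_{I_r}b\Big(\frac{x_r(t)-\xi}t\Big)d\xi=\int_{I_r}\bar u\,d\xi,\qquad
u_r(\xi)=\begin{cases}b\big((x_r(\tau)-\xi)/\tau\big)&\text{in }I_r,\\ \bar u(\xi)&\text{in }\mathbb T\setminus I_r.\end{cases}
$$

**Proposition 4.4.** *We have $\|u_r-\bar u\|_\infty=O(r)$ and*

$$
\lim_{r\to0}\frac{J(u_r)-J(\bar u)}{\|u_r-\bar u\|_2^2}=\frac{f_0}2\,\frac{\tau^2N(\xi_0,\tau)}{j(\tau,\xi_0)^2}. \tag{4.14}
$$

*Proof.* Take $t_1\in(\tau,t_0)$, $t\in[\tau,t_1]$ and $r$ small. The point $x_r(t)$ lies between $\bar X_t(\xi_0-r)$ and $\bar X_t(\xi_0+r)$. The derivative of $\Phi_{u_r}(\cdot\,;t,x_r(t))$ has the sign of $\eta+tf'(u_r(\eta))-x_r(t)$. In $B_1$, this expression is negative to the left of $I_r$ and positive to its right. On $I_r$ it is affine with slope $1-t/\tau\le0$. Moreover, $\Phi_{u_r}$ takes equal values at the endpoints of $I_r$.

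It follows that $I_{u_r}(t,x_r(t))=I_r$. By (F1), the characteristics issuing from outside $I_r$ are unchanged up to time $t_1$. At $t=\tau$ all points of $I_r$ are minimizers, so by (F2) there is no earlier shock interval in $B_1$. Thus $S=0$ on $(0,\tau)$ and $S=S_r:=2r^3/3$ on $[\tau,t_1]$.

Differentiability at $\xi_0$ gives $x_r(t)=\bar X_t(\xi_0)+o(r)$ and

$$
u_r(\xi)-\bar u(\xi)=-\frac{j(\tau,\xi_0)}{\tau f_0}(\xi-\xi_0)+o(r)\quad\text{on }I_r.
$$

Together with (4.9), this implies

$$
\frac R{S_r}\to\frac{j(t_1,\xi_0)}2,\qquad \frac{\|u_r-\bar u\|_2^2}{S_r}\to\frac{j(\tau,\xi_0)^2}{\tau^2f_0^2}. \tag{4.15}
$$

By (4.11) and (4.12), every accumulation point of $2f_0(J(u_r)-J(\bar u))/S_r$ lies within $C\varepsilon$ of $N(\xi_0,\tau,t_1)$. We let $t_1\to t_0$ and then $\varepsilon\to0$. $\square$

For the converse, we must transfer (4.4) from the time $\theta(\xi)$ to the time $t_1$.

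**Lemma 4.5.** *Let $\varepsilon>0$. For every sufficiently small $\delta$, there is a neighborhood of $\xi_0$ in which*

$$
|N(\xi,\tau)-N(\xi,\tau,t_1)|\le\varepsilon\,j(t_1,\xi)^2/t_1^2\qquad\text{for a.a. }\xi\text{ and all }\tau\in(0,t_1].
$$

*Proof.* Near $\xi_0$ we have $t_1<\theta(\xi)\le t_2$. From (4.2),

$$
\partial_tN(\xi,\tau,t)=(j/t)^2\,\partial_t(\bar k/j),
$$

and $j/t=1/t+m$ is positive and decreasing for $t<\theta(\xi)$. By the second mean value theorem, it suffices to show that $\bar k/j$ has oscillation at most $\varepsilon$ on $[t_1,\theta(\xi))$. If $j_*(t_0,\xi_0)>0$, this oscillation is $O(\delta)$.

Suppose that $j_*(t_0,\xi_0)=0$. Let $\bar u$ be differentiable at $\xi$, and let $t_1\le t<\theta(\xi)$. By (4.8), $\bar p(t,\cdot)$ is differentiable at $x=\bar X_t(\xi)$, and

$$
\bar k/j=h_{ww}/f''+t\,\partial_x\bar p(t,x). \tag{4.16}
$$

The point $\xi_0$ is interior to its interval $I(t_2)$. Hence, for $\xi$ near $\xi_0$ and $\tilde x$ near $x$, the characteristics of $\bar y$ from $(t,x)$ and $(t,\tilde x)$ have merged by time $t_2$. We apply Lemma 2.3 to them on $[t,t_2]$, using the same primitive. We have $e(t_2)=0$ and $|e|\le C|\tilde x-x|$. Moreover, $e(t)/(\tilde x-x)\to(1,\bar u(\xi))$ as $\tilde x\to x$. Therefore

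$$
\big|\partial_x\bar p(t,x)+\nabla_\pi G(t,x,\pi(t))\cdot(1,\bar u(\xi))\big|\le C(\delta+|I(t_2)|).
$$

By (A2) and (F1), $|I(t_2)|\to0$ as $\delta\to0$. Since $\pi(t)$ is constant for $t<\theta(\xi)$, the oscillation of (4.16) tends to zero with $\delta$. $\square$

The next result shows that single shocks determine the sign of the cost for every local perturbation.

**Proposition 4.6.** *If* (4.4) *holds, then for every $\xi_0$ there exist an open interval $B\ni\xi_0$ and $c>0$ such that* (4.5) *holds for all $u\in\mathcal K_B$.*

*Proof.* Take $\varepsilon=\mu/4$, and fix $\delta$ according to Proposition 4.3 and Lemma 4.5. For a.a. $\xi$ near $\xi_0$ and all $\tau\le t_1$, we have

$$
N(\xi,\tau,t_1)\ge3\varepsilon\,j(t_1,\xi)^2/t_1^2 .
$$

Let $\xi\to\xi_0$ along a sequence with $m(\xi)\to m_*(\xi_0)$. With $\kappa=\bar k(t_1,\xi_0)-2\varepsilon j_1$, we obtain

$$
\frac{\kappa j_1}{2t_1^2}+\int_\tau^{t_1}\frac{\bar k(t,\xi_0)}{t^3}\,dt\ge c_1:=\frac{\varepsilon j_1^2}{2t_1^2}\qquad\forall\tau\in(0,t_1]. \tag{4.17}
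$$

In particular, $\kappa>0$. Choose $t_*\in(0,t_1)$ such that $f_0k\ge c_2>0$ for $t\le t_*$. From (4.10)–(4.12),

$$
\begin{aligned}
f_0(J(u)-J(\bar u))\ge{}&c_2\int_0^{t_*}\!\!\int_{B_1}\frac{q_t}t\,d\xi\,dt+\frac{\varepsilon j_1}{t_1^2}R-o(1)S(t_1)\\
&+\Big\{\frac{\kappa j_1}{2t_1^2}S(t_1)+\int_{t_*}^{t_1}\frac{\bar k(t,\xi_0)}{t^3}S(t)\,dt\Big\}.
\end{aligned}
$$

Write $S(t)=\int_0^{S(t_1)}\mathbf 1_{\{S(t)>s\}}\,ds$. Since $S$ is nondecreasing, for $0<s<S(t_1)$ the set $\{t\in[t_*,t_1]:S(t)>s\}$ is an interval ending at $t_1$. By (4.17), the term in braces is at least $c_1S(t_1)$.

Finally, (4.11) with $k$ replaced by $1$ gives $\int_{t_*}^{t_1}\int_{B_1}q_t/t\le CS(t_1)$. Hence, for small $B$,

$$
J(u)-J(\bar u)\ge c_3\Big(R+\int_0^{t_1}\!\!\int_{B_1}\frac{q_t}t\,d\xi\,dt\Big)
$$

with $c_3>0$. The claim follows from (4.7) and (4.10). $\square$

*Proof of Theorem 4.1.* The necessary conditions and the implication (iii)$\Rightarrow$(i) follow from (3.3), the density of Lipschitz functions and Proposition 4.4. The implication (ii)$\Rightarrow$(iii) is clear.

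Assume (i). The preceding results hold for any box containing $\bar u$ in its interior. We apply them in a fixed larger box that contains all the auxiliary controls below. Put $\Delta(d)=J(\bar u+d)-J(\bar u)$. Theorem 2.4 and stationarity give

$$
|\Delta(d)-\Delta(\tilde d)|\le C(\|d\|_2+\|\tilde d\|_2)\|d-\tilde d\|_2. \tag{4.18}
$$

If (ii) is false, there are $u_n=\bar u+\rho_nv_n\in\mathcal K$ with

$$
\rho_n\downarrow0,\qquad \|v_n\|_2=1,\qquad \Delta(\rho_nv_n)<\rho_n^2/n .
$$

We may assume that $v_n\rightharpoonup v$. Let $v^{(n)}$ be the truncation of $v$ at the levels $\pm\rho_n^{-1/2}$, and put $\psi_n=v_n-v^{(n)}$. Then $\psi_n\rightharpoonup0$ and $\|\psi_n\|_2^2\to1-\|v\|_2^2$, and $\rho_n\psi_n$ is bounded in $L^\infty(\mathbb T)$. Passing to a subsequence, $\psi_n^2\,dx$ converges weakly* to a measure.

*Step 1: The weakly vanishing part.* Cover $\mathbb T$ by finitely many intervals from Proposition 4.6, and let $c>0$ be the smallest of their constants. Divide $\mathbb T$ into finitely many intervals, each contained in a member of the cover, whose endpoints are not atoms of the limit measure. Given $\varepsilon>0$, choose closed intervals $B^i$ in their interiors so large that

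$$
\psi_n^i=(\psi_n-\operatorname{av}_{B^i}\psi_n)\mathbf 1_{B^i}\qquad\text{satisfy}\qquad\limsup_{n\to\infty}\Big\|\psi_n-\sum_i\psi_n^i\Big\|_2\le\varepsilon .
$$

Put $\phi_n^i=\sum_{i'<i}\psi_n^{i'}$. This function vanishes in a fixed neighborhood of $B^i$, and it has a periodic primitive that tends to zero uniformly. Hence $M\phi_n^i\to0$ uniformly on $B^i$. By (2.11) and (2.10),

$$
\begin{aligned}
&\Delta(\rho_n(\phi_n^i+\psi_n^i))-\Delta(\rho_n\phi_n^i)-\Delta(\rho_n\psi_n^i)\\
&\quad=\rho_n\int_0^1\big(\nabla J(\bar u+s\rho_n\psi_n^i+\rho_n\phi_n^i)-\nabla J(\bar u+s\rho_n\psi_n^i),\psi_n^i\big)ds=o(\rho_n^2).
\end{aligned}
$$

We sum over $i$ and apply Proposition 4.6 to each $\rho_n\psi_n^i$. Using (4.18) and letting $\varepsilon\to0$, we get

$$
\liminf_{n\to\infty}\rho_n^{-2}\Delta(\rho_n\psi_n)\ge c(1-\|v\|_2^2). \tag{4.19}
$$

*Step 2: The weak limit.* Let $\hat v$ be Lipschitz with $\|\hat v-v\|_2\le1$. By (2.11),

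$$
\begin{aligned}
&\rho_n^{-2}\big\{\Delta(\rho_n(\hat v+\psi_n))-\Delta(\rho_n\hat v)-\Delta(\rho_n\psi_n)\big\}\\
&\quad=\int_0^1\Big(\frac{\nabla J(\bar u+s\rho_n\psi_n+\rho_n\hat v)-\nabla J(\bar u+s\rho_n\psi_n)}{\rho_n},\psi_n\Big)ds .
\end{aligned}
$$

For each $s$, the quotient converges strongly in $L^2(\mathbb T)$ by Theorem 3.1, while $\psi_n\rightharpoonup0$. The integrand is bounded, so the integral tends to zero. Now (3.3), (4.18) and (4.19) give

$$
0\ge\tfrac12J''(\bar u)\hat v^2+c(1-\|v\|_2^2)-C\|\hat v-v\|_2 .
$$

Letting $\hat v\to v$, we arrive at $0\ge\frac12J''(\bar u)v^2+c(1-\|v\|_2^2)$. Since $\|v\|_2\le1$, (4.3) forces $v=0$. Then $0\ge c$, a contradiction. $\square$

**Remark 4.7.** *If $\bar y$ has no shocks, then $\theta\equiv T$ and $J''(\bar u)v^2=\int_{\mathbb T}h_{ww}(T,\xi,\bar u)v^2\,d\xi$. Differentiating* (4.8) *at $t=T$ gives $\bar k/j=h_{ww}/f''$. Hence coercivity of $J''(\bar u)$ is just the limit case $\tau=T$ of* (4.4)*. The inequalities for $\tau<T$ are the additional requirement. Estimate* (4.19) *takes the place of assumption* (2.5) *in* [8].

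We finish by showing that the Lipschitz hypothesis is necessary for (ii). Assumptions (A2) and (A3) are not needed here.

**Proposition 4.8.** *Let $\bar u\in\mathcal K$ stay at a positive distance from $\alpha$ and $\beta$. If $\bar u$ satisfies statement* (ii) *of Theorem 4.1, then $\bar u$ is Lipschitz.*

*Proof.* The function $s\mapsto J(\bar u(\cdot-s))$ is smooth, because the translation can be moved to $L$ and $l$. It has a local minimum at $s=0$. Thus (4.5) gives $\|\bar u(\cdot-s)-\bar u\|_2\le C|s|$, and $\bar u\in H^1(\mathbb T)$.

Next we use $\bar w_t\in\mathcal K$ as a control. Since $\xi+tf'(\bar w_t(\xi))$ is nondecreasing, its characteristics are straight up to time $t$, and its state agrees with $\bar y$ from then on. By (4.6),

$$
J(\bar u)-J(\bar w_t)=\int_0^t\!\!\int_{\mathbb T}k\,\frac{\bar q_s}s\,d\xi\,ds.
$$

For small $t$, the left hand side is nonpositive and $k>0$. So there is $t_1>0$ up to which $\bar y$ has no shocks. Then $\bar X_{t_1}=\operatorname{id}+t_1f'(\bar u)$ is an increasing homeomorphism, and $m\ge-1/t_1$. Since $\nabla J(\bar u)=0$, (4.8) holds at $t_1$.

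Let $\xi_0$ be a point of differentiability with $m(\xi_0)>0$, and take the controls $u_r$ above with $\tau=t_1$. They produce no shocks before $t_1$, so $J(u_r)-J(\bar u)=E_1+E_2$. The integral formula in (4.13) and Theorem 2.4 give $|E_1|+|E_2|\le CR$, with $C$ independent of $\xi_0$. Now (4.5) and (4.15) imply $j(t_1,\xi_0)^2\le Cj(t_1,\xi_0)$. Hence $m$ is bounded. $\square$

## 5. Application. The Burgers equation

Let $f(y)=y^2/2$, $L=\frac12\chi(t)(y-y_d(t,x))^2$ and $l=\frac\nu2(u-u_d(x))^2$, with smooth data and $\nu>0$. Then (4.1) becomes

$$
\bar k(t,\xi)=\nu(1+tu_d'(\xi))+\int_0^t\chi(s)\big\{1+(t-s)\,\partial_xy_d(s,\xi+s\bar u(\xi))\big\}\,ds. \tag{5.1}
$$

*Proof of the claims in Example 1.1.* Here $\chi=1$, $\nu=1/2$, $u_d=-2\lambda\varphi$ and $y_d=\lambda(4-6t)\varphi$. For $\bar u=0$, we have $\theta\equiv1$ and $j\equiv1$, and (A2) and (A3) hold. Since $\int_0^1(4-6t)\,dt=1$, the gradient vanishes. Since $\int_0^1t(4-6t)\,dt=0$, we have $h_{ww}(1,\xi,0)=3/2$, which gives the formula for $J''(\bar u)$.

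From (5.1) and (4.2),

$$
\bar k(t,\xi)=\frac12+t-\lambda\varphi'(\xi)\,t(1-t)^2,
$$

$$
N(\xi,\tau)=\frac1{2\tau^2}+\frac2\tau-1-2\lambda\varphi'(\xi)\Big(\frac1\tau-\tau+2\ln\tau\Big).
$$

For $\lambda=8$, we find $N(0,1/4)=64\ln2-45<0$. Proposition 4.4 shows that $J(u_r)<J(0)$ for small $r$.

For $\lambda=16/3$, the bound $\varphi'\le1$ gives

$$
\bar k(t,\xi)\ge\frac{16}3\Big(t-\frac14\Big)^2\Big(\frac32-t\Big)\ge0.
$$

Hence $N\ge\bar k(1,\xi)=3/2$. Moreover, $\tau^2N\to1/2$ uniformly as $\tau\to0$. So (4.4) holds, and Theorem 4.1 yields quadratic growth in an $L^2$-neighborhood.

It remains to check that $u_r$ is stationary. Outside $[-r,r]$, its state vanishes at all times, so the gradient there equals that of $\bar u$. For $|\xi|<r$, the characteristic is $\xi(1-4t)$ until $t=1/4$. It then follows a symmetric shock at $x=0$, on which $g=0$. Therefore

$$
\nabla J(u_r)(\xi)=(\lambda-2)\xi-\xi\int_0^{1/4}\big(4+\lambda(4-6t)(1-4t)\big)dt=\Big(\frac{9\lambda}{16}-3\Big)\xi=0.\qquad\square
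$$

Our last example has a shock in the reference state.

**Example 5.1.** *Let $T=2$, $\bar u(x)=-\sin x$, $\alpha<-1$ and $\beta>1$. Let $y_d=0$, and let $\chi$ vanish near $t=2$. A shock forms at $(1,0)$ and stays at $x=0$. For $0<|\xi|<\pi$, we have $\theta(\xi)=\min\{2,\xi/\sin\xi\}$. Since $1-\xi\cot\xi>0$ there, (A2) holds, and so does (A3). The function*

$$
\bar p(0,\xi)=-\sin\xi\int_0^{\theta(\xi)}\chi\,dt
$$

*is smooth, and $\bar u$ is stationary for $u_d=\bar u+\bar p(0)/\nu$. If $\theta=\theta(\xi)\in(1,2)$, then* (5.1) *gives*

$$
\lim_{\tau\to\theta}\frac{\tau^2N(\xi,\tau)}{j(\tau,\xi)^2}=\nu+\int_0^\theta\chi\,dt-\theta\chi(\theta).
$$

*By Theorem 4.1, $\bar u$ is not a local solution if the right hand side is negative for some $\theta\in(1,2)$. For large $\nu$, on the other hand, $J$ is strongly convex on $\mathcal K$ by* (2.10)*, since $p_u$ does not depend on $l$. In that case all three statements of Theorem 4.1 hold.*
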